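\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\pr}{\mathbb P}
\newcommand{\prg}{\widehat{\mathbb P}}
\newcommand{\expected}{\mathbb E}
\newcommand{\pmin}{\mathsf{p}_{\mathsf{min}}}
\newcommand{\pvarphi}{\mathsf{p}_{\varphi}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\dra}{\mathcal{A}}
\newcommand{\Mcdra}{\Mc \otimes \dra}
\newcommand{\cone}{\mathsf{Cone}}
\newcommand{\Good}{\mathsf{Good}}
\newcommand{\strength}{\mathrm{Str}}
\newcommand{\ind}{\mathrm{Ind}}
\newcommand{\etal}{\textit{et al.}}

\title{A Short Analysis of the Bold Monitor\\ for Unknown Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
The bold monitor of Esparza, Kiefer, K\v{r}et\'insk\'y and Weininger observes
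the states of an unknown finite Markov chain and resets it in order to enforce
an $\omega$-regular property of probability $\pvarphi>0$. Given
$0<\varepsilon<1$ and a lower bound on the nonzero transition probabilities,
it succeeds almost surely, after at most $1/(\pvarphi(1-\varepsilon))$ resets
in expectation. We give a short proof of this theorem, for the same monitor
and with the same constants. The original proof carries the condition that the
run satisfies the property through a series of calculations. We replace them
by one observation: a strongly connected set that has an exit also has an exit
that this condition does not make less likely.
\end{abstract}

\section{Introduction}

A runtime monitor sees only a finite prefix of an execution, and no finite
prefix decides a liveness property such as $\mathbf{GF}a$. Esparza, Kiefer,
K\v{r}et\'insk\'y and Weininger \cite{EKKW20,EKKW21} showed that a monitor can
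nevertheless \emph{enforce} such properties if the system is a finite Markov
chain with observable states and the monitor may reset it. For every
$\omega$-regular property $\varphi$ of probability $\pvarphi>0$, their
monitors almost surely reset only finitely often, and the run that follows the
last reset satisfies~$\varphi$.

They construct two monitors. The \emph{cautious} one may need a number of
resets exponential in the size of the chain. Their main result
\cite[Theorem~2]{EKKW20} concerns the \emph{bold} one. Given $0<\varepsilon<1$
and a lower bound on the least nonzero transition probability $\pmin$, it
needs at most $1/(\pvarphi(1-\varepsilon))$ resets in expectation, however
large the chain is. This is close to optimal, because on average $1/\pvarphi$
runs must be started before one of them satisfies~$\varphi$.

The bold monitor resets when the run has stayed for long in a strongly
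connected set $K$ that violates the acceptance condition. If $K$ has an exit,
a long stay is unlikely: the run misses a given exit $k$ times with probability
at most $(1-\pmin)^k$. This argument, due to Daca \etal\ \cite{DHKP17}, bounds
the probability of a mistaken reset by $\varepsilon$. But $\pvarphi$ is
unknown and may be far below $\varepsilon$, so the theorem needs the bound
$\varepsilon\pvarphi$. In other words, the estimate must hold
\emph{conditioned on $\varphi$}, and under this condition an exit can have
arbitrarily small probability. Esparza \etal\ identify this conditioning as
the main difficulty. They handle it in four auxiliary lemmas
\cite[Appendix~A.1]{EKKW20}, which use a second way of counting visits, a
decomposition over all exits of a fixed set, and a further decomposition to
pass from fixed sets to the sets discovered by the run.

We show that it is enough to choose the exit well. Let $h(s)$ be the
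probability of acceptance from the state $s$. Conditioning on $\varphi$
multiplies the probability of a transition $(t,u)$ by $h(u)/h(t)$. Since $h$
at each state is an average of $h$ at its successors, some exit $(t,u)$ of $K$
satisfies $h(u)\geq h(t)$. This exit keeps probability at least $\pmin$, and
so the argument of Daca \etal\ applies to it unchanged.

Section~\ref{sec:known} gives the resulting proof. Besides the Markov property,
it uses only the fact that a run of a finite chain almost surely settles in a
bottom component and visits all its states infinitely often. For completeness
we also derive the other guarantees of \cite{EKKW20} on the resets and steps
of the bold monitor, including those for unknown $\pmin$. In the bounds on
steps, sizes are measured in the product of the chain with an automaton
for~$\varphi$.

\paragraph{Related work.}
The monitor and the statements of Theorems~\ref{thm:bold} and~\ref{thm:steps}
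and Proposition~\ref{prop:general} come from \cite{EKKW20}, whose conference
version is \cite{EKKW21}. Our references and comparisons are to the former.
Candidates, their strength and the choice of thresholds go back to
\cite{DHKP17}. Both tools that we add are classical. The formula for the
conditioned chain is Doob's $h$-transform \cite{Doob59}, which Baier \etal\
\cite{BKKM14} use for model checking under $\omega$-regular conditions.
Lemma~\ref{lem:exit} is a form of the maximum principle for harmonic
functions, and similar ``best exits'' occur in value iteration for stochastic
games \cite{KKKW18}. Our contribution is to notice that together they remove
the difficulty in the analysis of the monitor.

Esparza and Grande \cite{EG23} give a different restart strategy, which works
under partial observation. Its guarantees depend on two further parameters of
the chain, the progress radius and the progress probability, and do not yield
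the bound on resets considered here. Esparza and Fischer \cite{EF25} use
missed exits to bound a likelihood ratio, for monitors that emit verdicts
instead of resetting.

\section{Preliminaries}

\paragraph{Directed graphs.}
A strongly connected component (SCC) of a directed graph is a maximal set of
mutually reachable vertices. An \emph{exit} of a set $K$ of vertices is an
edge $(t,u)$ with $t\in K$ and $u\notin K$. A bottom SCC (BSCC) is an SCC
without exits. For a path $\pi$, we write $G_\pi$ for the graph formed by the
vertices and edges of~$\pi$.

\paragraph{Markov chains.}
We fix a Markov chain $\Mc$ with a finite set $S$ of states, an initial
distribution $\mu$, and a labelling $\ell\colon S\to 2^{Ap}$. The edges of a
chain are its transitions of nonzero probability, and $\pmin$ is the least
probability of an edge of $\Mc$. A \emph{run} is an infinite path, and
$\cone(\pi)$ is the set of runs with prefix $\pi$. We use the following
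standard fact \cite[Theorem~10.27]{BK08}:
\begin{itemize}
\item[$(\ast)$] In a finite Markov chain, the states that a run visits
infinitely often almost surely form a BSCC.
\end{itemize}

\paragraph{Product Markov chain.}
We fix an $\omega$-regular property $\varphi$ and a deterministic Rabin
automaton $\dra=(Q,2^{Ap},\gamma,q_0,\mathit{Acc})$ for it. The chain $\Mcdra$
has state set $S\times Q$. It starts in $(s,\gamma(q_0,\ell(s)))$ with
probability $\mu(s)$, and moves from $(s,q)$ to $(s',\gamma(q,\ell(s')))$ with
the probability with which $\Mc$ moves from $s$ to $s'$. From now on, states,
paths and runs are those of $\Mcdra$. We write $\Pm$ for its transition
matrix, whose nonzero entries are at least $\pmin$, and $\pr$ for its
probability measure on runs.

A set of states is \emph{good} if, for some $(E,F)\in\mathit{Acc}$, it avoids
$S\times E$ and meets $S\times F$. A run is good if the set of states it
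visits infinitely often is good, that is, if it satisfies $\varphi$. All other
sets and runs are \emph{bad}. We write $\Good$ for the set of good runs, and
assume throughout that $\pvarphi:=\pr[\Good]>0$.

\section{The bold monitor}

We recall the monitor and prove the main theorem in Section~\ref{sec:known}.
Section~\ref{sec:general} drops the assumption that a lower bound on $\pmin$
is known. Logarithms are to base~$2$, and we fix
$0<\varepsilon<1$.\footnote{The statements in \cite{EKKW20} say
$\varepsilon>0$, but their bounds have the denominator $1-\varepsilon$ and so
presuppose $\varepsilon<1$.}

\subsection{Chains with known minimal probability}\label{sec:known}

\paragraph{Candidates, index and strength.}
If the last state of a finite path $\pi$ also occurs earlier in $\pi$, then
its SCC in $G_\pi$ is the \emph{candidate} of $\pi$. Otherwise $\pi$ has no
candidate. A step inside the candidate $K$ does not change the candidate.
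After a step out of $K$, the set $K$ is never the candidate again, because a
path that starts and ends in an SCC stays inside it. So along a run each
candidate is \emph{born} once, and lives until the run first leaves it.

The \emph{index} $\ind(\pi)$ is the number of candidates born along $\pi$. If
$\pi$ has candidate $K$, its \emph{strength} $\strength(\pi)$ is the largest
$k$ such that, since the birth of $K$, the path has taken at least $k$
transitions from every state of $K$.

\paragraph{The monitor.}
For $\alpha>0$, \textsc{BoldMonitor}$_{\alpha,\varepsilon}$ calls
Algorithm~\ref{alg:sample} again and again. Each call samples an independent
run. If the call terminates, we say that its run is \emph{aborted} and count a
\emph{reset}. Thus a run is aborted iff, for some $i\geq1$, its $i$-th
candidate is bad and reaches strength
\[
k_i:=\lceil \alpha(i-\log\varepsilon)\rceil\geq 1 .
\]
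Let $R$ be the number of resets, and let $S_\varphi$ be the event that
$R<\infty$ and the run of the last call is good.

\begin{algorithm}[ht]
\caption{\textsc{Sample}$(\alpha)$}\label{alg:sample}
\begin{algorithmic}[1]
\State $\pi\gets$ the empty path
\Repeat
\State sample the next state and append it to $\pi$ \Comment{One step}
\Until{$\pi$ has a bad candidate \textbf{and}
  $\strength(\pi)\geq\alpha(\ind(\pi)-\log\varepsilon)$}
\end{algorithmic}
\end{algorithm}

Bad runs are the easy case, and we treat them as in \cite{EKKW20}.

\begin{lemma}\label{lem:bad}
For every $\alpha>0$, almost every bad run is aborted.
\end{lemma}
\begin{proof}
By $(\ast)$, almost every bad run enters a bad BSCC and visits all its states
infinitely often. From some point on this BSCC is the candidate. Then the
index stays constant while the strength tends to infinity. \qed
\end{proof}

\paragraph{Conditioning on good runs.}
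Let $\prg:=\pr[\,\cdot\mid\Good]$, and let $h(s)$ be the probability that a
run started in $s$ is good. By $(\ast)$, $h$ vanishes on bad BSCCs. Removing a
finite prefix does not affect whether a run is good, so the Markov property
gives
\begin{equation}\label{eq:average}
h(t)=\sum_u \Pm(t,u)\,h(u)
\end{equation}
and $\prg[\cone(\pi)]=\pr[\cone(\pi)]\,h(t)/\pvarphi$ for every path $\pi$
ending in $t$. Hence, if $\prg[\cone(\pi)]>0$, then $h(t)>0$ and
\begin{equation}\label{eq:doob}
\prg[\cone(\pi u)\mid\cone(\pi)]=\Pm(t,u)\,\frac{h(u)}{h(t)} .
\end{equation}

\begin{example}
Let $s_0$ move to $s_1$ or to a bad sink, and let $s_1$ move to $s_0$ or to a
good sink, each with probability $1/2$. Then $h(s_0)=1/3$ and $h(s_1)=2/3$.
Under $\prg$, the exit of $\{s_0,s_1\}$ at $s_0$ has probability $0$, while
the exit at $s_1$ has probability~$3/4$.
\end{example}

\begin{lemma}\label{lem:exit}
Every candidate $K$ that is not a BSCC of $\Mcdra$ has an exit $(t,u)$ with
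$h(u)\geq h(t)$.
\end{lemma}
\begin{proof}
Let $W\subseteq K$ be the set of states at which $h$ attains its maximum over
$K$. Since $K$ is strongly connected and not a BSCC, some $t\in W$ has a
successor outside $W$. By \eqref{eq:average}, the successors of $t$ outside
$W$ cannot all have a value below $h(t)$. So $h(u)\geq h(t)$ for a successor
$u\notin W$, and $u\notin K$ by the definition of~$W$. \qed
\end{proof}

\begin{lemma}\label{lem:good}
For every $\alpha>0$,
\[
\prg[\text{the run is not aborted}\,]\ \geq\
\prod_{i\geq1}\bigl(1-(1-\pmin)^{k_i}\bigr).
\]
\end{lemma}
\begin{proof}
Let $N_i$ be the event that the run is not aborted at a candidate of index at
most $i$. Consider a path $\pi$ that ends with the birth of the $i$-th
candidate $K$, has not been aborted, and satisfies $\prg[\cone(\pi)]>0$. We
claim that
\begin{equation}\label{eq:claim}
\prg[\text{not } N_i\mid\cone(\pi)]\leq(1-\pmin)^{k_i}.
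\end{equation}
If $K$ is good, the left side is $0$. If $K$ is bad, then it is not a BSCC,
because $h$ is positive at the last state of $\pi$. Take the exit $(t,u)$ of
Lemma~\ref{lem:exit}. By \eqref{eq:doob}, whenever the run is at $t$, it moves
to $u$ with $\prg$-probability at least $\pmin$, whatever its history. For $K$
to reach strength $k_i$, the run must take $k_i$ transitions from $t$ after
$\pi$, and miss $u$ each time. This proves \eqref{eq:claim}.

The cones of these paths $\pi$ are disjoint subsets of $N_{i-1}$, and they
cover $N_{i-1}\setminus N_i$ up to a $\prg$-null set. So
$\prg[N_i]\geq(1-(1-\pmin)^{k_i})\,\prg[N_{i-1}]$. As $\prg[N_0]=1$, the lemma
follows by letting $i\to\infty$. \qed
\end{proof}

Let $\alpha_0:=\max\{1,-1/\log(1-\pmin)\}$, read as $1$ if $\pmin=1$. A lower
bound on $\pmin$ suffices to choose $\alpha\geq\alpha_0$.

\begin{theorem}[{\cite[Theorem~2]{EKKW20}}]\label{thm:bold}
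Let $\Mc$ be a finite Markov chain, and let $\varphi$ be an $\omega$-regular
property with $\pvarphi>0$. For $\alpha\geq\alpha_0$ and $0<\varepsilon<1$,
\textsc{BoldMonitor}$_{\alpha,\varepsilon}$ satisfies:
\begin{itemize}
\item[(a)] $R$ has a geometric distribution with success probability
$q\geq\pvarphi(1-\varepsilon)$. In particular, $\pr[R<\infty]=1$ and
$\expected(R)\leq 1/(\pvarphi(1-\varepsilon))$.
\item[(b)] $\pr[S_\varphi\mid R<\infty]=\pr[S_\varphi]=1$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) From $\alpha\geq\alpha_0$ we get $(1-\pmin)^\alpha\leq1/2$, and so
$(1-\pmin)^{k_i}\leq\varepsilon2^{-i}$. By Lemma~\ref{lem:good}, the
probability $q$ that a run is not aborted satisfies
\[
q\ \geq\ \pvarphi\prod_{i\geq1}(1-\varepsilon2^{-i})
 \ \geq\ \pvarphi\Bigl(1-\sum_{i\geq1}\varepsilon2^{-i}\Bigr)
 \ =\ \pvarphi(1-\varepsilon).
\]
The calls are independent, so $\pr[R=r]=(1-q)^rq$ and
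$\expected(R)=(1-q)/q$.

(b) By (a), almost surely some call does not terminate. By
Lemma~\ref{lem:bad}, almost surely every call that samples a bad run
terminates. \qed
\end{proof}

This completes the proof of the main theorem. The rest of the paper treats the
accompanying bounds.

\paragraph{Performance.}
Let $T$ be the number of steps up to the last reset, with $T=0$ if $R=0$ and
$T=\infty$ if $R=\infty$. Let $n$ be the number of states of $\Mcdra$, let $m$
be the size of its largest SCC, and put
\[
c:=2n\,(n-\log\varepsilon)\,m\,\pmin^{-m}.
\]
Let $L_\alpha$ be the number of steps of a call of \textsc{Sample}$(\alpha)$
if the call terminates, and $0$ otherwise. The following estimate is proved in
Appendix~\ref{app:length}.

\begin{lemma}\label{lem:length}
For every $\alpha\geq1$ we have $\expected(L_\alpha)\leq c\,\alpha$.
\end{lemma}

\begin{theorem}[{\cite[Theorem~3]{EKKW20}}]\label{thm:steps}
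Under the assumptions of Theorem~\ref{thm:bold}, and with $n$ and $m$ measured
in $\Mcdra$, we have $\expected(T)\leq c\,\alpha/(\pvarphi(1-\varepsilon))$.
\end{theorem}
\begin{proof}
The $j$-th call takes place with probability $(1-q)^{j-1}$, and its run is
independent of the earlier ones. So
$\expected(T)=\sum_{j\geq1}(1-q)^{j-1}\expected(L_\alpha)
=\expected(L_\alpha)/q$. \qed
\end{proof}

\begin{remark}
The statement in \cite{EKKW20} attributes $n$ and $m$ to $\Mc$, but they have
to be read as parameters of the product. For instance, let $\Mc$ be a sequence
of fair coin tosses, let $\varphi$ say that the $N$-th toss is heads, and let
$\dra$ count up to $N$. Then $\Mc$ has two states and $\pvarphi=\pmin=1/2$.
Yet no candidate is born in the first $N$ steps, and so
$\expected(T)\geq N/2$.
\end{remark}

\subsection{General chains}\label{sec:general}

When nothing is known about $\pmin$, Esparza \etal\ fix a non-decreasing
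unbounded sequence $(\alpha_j)_{j\geq1}$ of positive integers, and use
\textsc{Sample}$(\alpha_j)$ as the $j$-th call. Let $J$ be the least $j$ with
$\alpha_j\geq\alpha_0$, and write $\theta:=\pvarphi(1-\varepsilon)$.

\begin{proposition}[{\cite[Section~4.2]{EKKW20}}]\label{prop:general}
For every finite chain with $\pvarphi>0$ and every $0<\varepsilon<1$, this
monitor satisfies $\pr[R<\infty]=\pr[S_\varphi]=1$ and
$\expected(R)\leq J+1/\theta$. If $\alpha_j=j$ for all $j$, then also
\[
\expected(T)\leq
\Bigl(\frac1{\pmin^2}+\frac1{\pmin\,\theta}+\frac1{\theta^2}\Bigr)\,c .
\]
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:bold}(a), each call from the $J$-th on terminates with
probability at most $1-\theta$. So $\pr[R\geq J-1+r]\leq(1-\theta)^r$ for
$r\geq0$. This gives the claims on $R$, and then Lemma~\ref{lem:bad} gives
$\pr[S_\varphi]=1$. For $\alpha_j=j$, Lemma~\ref{lem:length} yields
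\[
\frac{\expected(T)}{c}\leq\sum_{j<J}j+\sum_{r\geq0}(J+r)(1-\theta)^r
=\frac{J(J-1)}2+\frac{J-1}{\theta}+\frac1{\theta^2}.
\]
Finally, $-\log(1-\pmin)\geq\pmin$ implies $J-1<\alpha_0\leq1/\pmin$, and
hence $J\leq2/\pmin$. \qed
\end{proof}

Since Lemma~\ref{lem:good} gives a product instead of a union bound, it also
applies when $\alpha$ is fixed and too small. The number of resets is then
still bounded independently of the size of the chain.

\begin{proposition}\label{prop:fixed}
For every finite chain with $\pvarphi>0$, every $\alpha>0$ and every
$0<\varepsilon<1$, \textsc{BoldMonitor}$_{\alpha,\varepsilon}$ satisfies
$\pr[S_\varphi]=1$ and $\expected(R)\leq1/(\delta\,\pvarphi)$, where
$\delta:=\prod_{i\geq1}(1-(1-\pmin)^{\alpha i})>0$.
\end{proposition}
\begin{proof}
The numbers $(1-\pmin)^{\alpha i}$ are smaller than $1$ and have a finite sum,
so $\delta>0$. Since $k_i\geq\alpha i$, Lemma~\ref{lem:good} shows that a run
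is not aborted with probability at least $\delta\,\pvarphi$. Conclude as in
Theorem~\ref{thm:bold}. \qed
\end{proof}

\section{Conclusions}

Conditioning a finite Markov chain on acceptance can destroy the lower bound
$\pmin$ on its transition probabilities. However, in the conditioned chain
every bad candidate almost surely has one exit that retains this bound, and
the analysis of the bold monitor needs no more than one. The bound on the
number of resets therefore follows from the same count of missed exits as the
unconditioned estimate of Daca \etal

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:length}}\label{app:length}

This lemma is needed only for the bounds on $T$. We bound the time until the
run has entered a BSCC and toured it often enough, ignoring earlier aborts.

\begin{proof}
If $n=1$, the only state forms a good BSCC and $L_\alpha=0$. So let $n\geq2$,
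and write $\eta:=-\log\varepsilon>0$. We use twice the following consequence
of the mean of the geometric distribution: if, as long as a target has not
been reached, it is reached within the next $d$ steps with probability at
least $\pmin^m$, then the expected waiting time is at most $d\,\pmin^{-m}$.

\emph{Reaching a BSCC.} A non-bottom SCC with $d\leq m$ states can be left
from each of its states in at most $d$ steps, and is never entered again. So
the run spends at most $d\,\pmin^{-m}$ steps there in expectation. These SCCs
have at most $n-1$ states in total. Counting also the first state in a BSCC,
the run reaches a BSCC $B$ after at most $n\,\pmin^{-m}$ steps in expectation.

\emph{Touring it.} List $B$ as $v_1,\dots,v_b$, where $v_b$ is the state at
which the run enters $B$. A \emph{tour} starts at $v_b$ and waits for the next
visit to $v_1$, then to $v_2$, and so on up to $v_b$. If $b\geq2$, each target
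is at distance at most $b-1\leq\min\{m,n-1\}$ from every other state of $B$.
If $b=1$, a tour is a single step. In both cases the expected length of a tour
is at most $m(n-1)\pmin^{-m}$.

\emph{Counting tours.} From the end of the first tour on, the candidate is
$B$, and every further tour takes a transition from each state of $B$. The
candidates of a run are distinct SCCs of a growing graph, so any two of them
are disjoint or nested. Hence there are at most $2n-1$ of them, as observed in
\cite{DHKP17}. Therefore, if the run is aborted at all, this happens by the
end of tour number $1+k_{2n-1}$. Since $\alpha\geq1$, this number is at most
$\alpha(2n+1+\eta)$. Altogether,
\begin{align*}
\expected(L_\alpha)
&\leq\bigl(n+\alpha(2n+1+\eta)\,m(n-1)\bigr)\,\pmin^{-m}\\
&\leq\alpha\,m\,\bigl(2n^2-1+(n-1)\eta\bigr)\,\pmin^{-m}
 \ \leq\ c\,\alpha ,
\end{align*}
as claimed. \qed
\end{proof}

\end{document}
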